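# Unbounded Orbits of the Inexact Proximal Point Algorithm and the Critical Growth of the Step Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kamimura and Takahashi proved that a Mann-type proximal point algorithm with steps $r_n\to\infty$ and relative errors $\gamma_n\to0$ converges linearly when the inverse of the operator is Lipschitz continuous at $0$, provided that the iterates are bounded. We show that, for nondecreasing steps, this proviso can be deleted if and only if $\limsup r_n^{1/n}>1$. For nondecreasing steps tending to infinity and prescribed nonincreasing tolerances below $1/2$, we find a series whose divergence forces the iterates to converge. Under a regularity condition on the parameters, which cannot be omitted, its divergence is also necessary. One Lipschitz operator on an infinite-dimensional Hilbert space supplies the counterexamples for both statements. For convex minimization, boundedness is automatic with nondecreasing steps but can fail with oscillating ones.

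*Key Words:* maximal monotone operator; proximal point algorithm; relative error; boundedness; linear convergence; counterexample.

## 1. INTRODUCTION

Consider the inclusion $0\in Tv$, where $T$ is a maximal monotone operator on a real Hilbert space $H$, and write $J_r=(I+rT)^{-1}$. Kamimura and Takahashi [6] studied the iteration

$$x_{n+1}=\alpha_nx_n+(1-\alpha_n)y_n,\qquad n=0,1,2,\dots,\tag{1.1}$$

in which $y_n$ approximates $J_{r_n}x_n$. To obtain a rate of convergence they used the relative error criterion

$$\|y_n-J_{r_n}x_n\|\le\gamma_n\|y_n-x_n\|.\tag{1.2}$$

They also assumed that $T^{-1}$ is Lipschitz continuous at $0$: that is, $T^{-1}0=\{v\}$ and, for some $a\ge0$ and $\tau>0$,

$$\|z-v\|\le a\|w\|\quad\text{whenever } w\in Tz,\ \|w\|\le\tau.\tag{1.3}$$

Their Theorem 4 says that if $0\le\alpha_n\le k<1$, $r_n\to\infty$, $\gamma_n\to0$ *and $\{x_n\}$ is bounded*, then $x_n\to v$ linearly. Its model is Rockafellar's theorem [7, Theorem 2], in which $\alpha_n=0$, the steps are nondecreasing and $\sum\gamma_n<\infty$. For later work on the rate, see Tao and Yuan [9] and Gu and Yang [3].

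Boundedness is a hypothesis on the output of the algorithm, so one would like to deduce it from the parameters. This is easy for summable tolerances. Han and He [4] showed, for a residual form of (1.2), that square summability is enough; see Tian and Wang [10] for a Halpern-type iteration. In the other direction, Solodov and Svaiter [8] used a plane rotation to show that a fixed tolerance with a fixed step can cause divergence. That example does not apply here. For a linear operator, (1.3) holds for all $w$, and then the conditions $r_n\to\infty$ and $\gamma_n\to0$ force convergence.

We determine how fast the steps must grow for boundedness to be automatic. Put

$$\rho_n=\left(\frac{(1+\alpha_n)(1-\gamma_n^2)}{1+\alpha_n-2\gamma_n^2}\right)^{1/2},\qquad \Pi_0=1,\qquad \Pi_{n+1}=\rho_n\Pi_n.\tag{1.4}$$

Suppose that $0\le\alpha_n\le k<1$, $\sup\gamma_n<1/2$, and the steps are nondecreasing and tend to infinity. In Section 3 we prove that, under (1.3), the iterates converge whenever

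$$\sum_{n=0}^\infty \frac{r_n}{\Pi_n}=\infty.\tag{1.5}$$

Our main results are the converses in Section 4. First, for *every* nondecreasing sequence $r_n\to\infty$ with $r_n^{1/n}\to1$, the theorem of Kamimura and Takahashi is false without its boundedness hypothesis. Second, (1.5) is necessary for nonincreasing tolerances and regular parameters. For example, if $\alpha_n=0$, and $r_n=n^p$ and $\gamma_n=c/\sqrt n$ for large $n$, with $p,c>0$, then convergence is guaranteed exactly when $c^2\le2(p+1)$.

These converses use an infinite-dimensional space. Section 5 shows that the regularity condition cannot be omitted, and that unbounded iterates with $\gamma_n\to0$ occur even in the plane if $r_{n+1}/r_n\to1$. Section 6 treats subdifferentials.

## 2. PRELIMINARIES

We use the following standard facts; see [2]. The resolvent $J_r$ is single-valued and defined on all of $H$, and $(x-J_rx)/r\in TJ_rx$. If $0\in T0$, then $\langle x-J_rx,J_rx\rangle\ge0$, so both $J_rx$ and $x-J_rx$ have norm at most $\|x\|$. A continuous monotone mapping defined on all of $H$ is maximal monotone.

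An *orbit* of $T$ is any sequence satisfying (1.1) and (1.2). We always assume

$$0\le\alpha_n\le k<1,\qquad 0\le\gamma_n\le\bar\gamma<\tfrac12,\qquad 0<r_n\to\infty.\tag{2.1}$$

When $\gamma_n\to0$, the second condition holds after finitely many terms are discarded. The bound $1/2$ is natural: if $T$ is the normal cone operator of $\{0\}$, $\alpha_n=0$ and $\gamma_n=1/2$, then $x_n=(-1)^nx_0$ is an orbit. Monotonicity of a parameter sequence is required only from some index on.

Let $\mathcal L$ be the class of maximal monotone operators, on arbitrary real Hilbert spaces, whose inverses are Lipschitz continuous at $0$. We call the parameters *safe* if every orbit of every $T\in\mathcal L$ converges strongly to the zero of $T$.

Put $\mu_n=(1-\alpha_n)/(1-\gamma_n^2)$. Then $1-k\le\mu_n\le4/3$ and $\rho_n^2=1+\mu_n\gamma_n^2/(2-\mu_n)$, so

$$\tfrac15(1-k)\gamma_n^2\le\log\rho_n\le\tfrac34\mu_n\gamma_n^2\le\gamma_n^2.\tag{2.2}$$

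Moreover,

$$\vartheta:=\sup_n\big(|1-\mu_n|+\mu_n\gamma_n\big)=\sup_n\max\Big\{1-\frac{1-\alpha_n}{1+\gamma_n},\ \frac{1-\alpha_n}{1-\gamma_n}-1\Big\}<1 .$$

For a sequence $\{x_n\}$ we write $z_n=J_{r_n}x_n$ and $d_n=x_n-z_n$. Estimate (2.5) below is a sharp version of the $1+O(\gamma_n^2)$ estimates behind [4, 10].

**LEMMA 1.** *A sequence $\{x_n\}$ is an orbit if and only if, for all $n$,*

$$\|x_{n+1}-(x_n-\mu_nd_n)\|\le\mu_n\gamma_n\|d_n\|.\tag{2.3}$$

*In that case*

$$\|x_{n+1}-z_n\|\le\vartheta\|d_n\|,\tag{2.4}$$

$$\|x_{n+1}\|^2\le\rho_n^2\big(\|x_n\|^2-2\mu_n\langle d_n,z_n\rangle\big).\tag{2.5}$$

*Proof.* With $w=x_n-y_n$, criterion (1.2) reads $\|d_n-w\|^2\le\gamma_n^2\|w\|^2$. Completing the square turns this into

$$\Big\|w-\frac{d_n}{1-\gamma_n^2}\Big\|\le\frac{\gamma_n\|d_n\|}{1-\gamma_n^2}.$$

Since $x_{n+1}=x_n-(1-\alpha_n)w$, this is (2.3), and (2.4) follows. By (2.3) and the Cauchy–Schwarz inequality,

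$$\|x_{n+1}\|^2\le\rho_n^2\big(\|x_n-\mu_nd_n\|^2+\mu_n(2-\mu_n)\|d_n\|^2\big).$$

Expanding the right side gives (2.5). ∎

**LEMMA 2.** *Let $T:H\to H$ be continuous and monotone. Any sequence $\{x_n\}_{n\ge N}$ satisfying* (1.1) *and* (1.2) *for $n\ge N$ is the tail of an orbit.*

*Proof.* Given $x_{n+1}$, solve $z+\alpha_nr_nTz=x_{n+1}$ and put $x_n=z+r_nTz$ and $y_n=z$. This is a step without error. Do this for $n=N-1,\dots,0$. ∎

## 3. CONVERGENCE THEOREM

The next result has no boundedness hypothesis. For nondecreasing steps, its assumption is (1.5).

**THEOREM 3.** *Assume* (2.1) *and put $\underline r_n=\inf_{j\ge n}r_j$. If $\sum\underline r_n/\Pi_n=\infty$, then the parameters are safe, and the convergence is linear.*

*Proof.* Let $T\in\mathcal L$, and translate so that $v=0$. We first show that

$$\langle w,z\rangle\ge\tau\|z\|-a\tau(\|w\|+\tau)\quad\text{for all } w\in Tz.\tag{3.1}$$

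We may assume $z\neq0$. For $s>0$ put $p=s\tau z/\|z\|$, $\zeta=J_sp$ and $\eta=(p-\zeta)/s\in T\zeta$. Then $\|\eta\|\le\tau$, so $\|\zeta\|\le a\tau$. Hence $\eta\to\tau z/\|z\|$ as $s\to\infty$. Monotonicity gives $\langle w,z\rangle\ge\langle\eta,z\rangle+\langle w-\eta,\zeta\rangle$, and (3.1) follows.

Put $\delta=(1-\vartheta)/2$, and choose $N$ such that $r_n\ge4a/\delta$ for $n\ge N$. By (2.4),

$$\|z_n\|\le\delta\|x_n\|\quad\Longrightarrow\quad\|x_{n+1}\|\le(1-\delta)\|x_n\|.\tag{3.2}$$

Applying (1.3) to $d_n/r_n\in Tz_n$, we also have, for $n\ge N$,

$$\|x_n\|\le\tau r_n\quad\Longrightarrow\quad\|z_n\|\le a\|x_n\|/r_n\le\delta\|x_n\|.\tag{3.3}$$

Thus, if $\|x_n\|\le\tau\underline r_n$ for one $n\ge N$, the contraction (3.2) holds from then on and we are done.

Suppose instead that $\|x_n\|>\tau\underline r_n$ for all $n\ge N$. If $\|z_n\|>\delta\|x_n\|$, then $\tau<\|x_n\|/r_n$ by (3.3), and (3.1) yields

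$$\langle d_n,z_n\rangle\ge\tau(\delta r_n-2a)\|x_n\|\ge\tfrac12\tau\delta r_n\|x_n\|.$$

By (2.5), with $c=(1-k)\tau\delta/2$,

$$\|x_{n+1}\|\le\rho_n\|x_n\|-c\,\underline r_n .$$

If $\|z_n\|\le\delta\|x_n\|$, the same inequality follows from (3.2). Dividing by $\Pi_{n+1}$ and summing gives $c\sum_{n\ge N}\underline r_n/\Pi_{n+1}\le\|x_N\|/\Pi_N$. Since $\{\rho_n\}$ is bounded, this contradicts the hypothesis. ∎

## 4. DIVERGENCE THEOREMS

Let $H_0=L^2((0,1);\mathbb C)$, regarded as a real Hilbert space. Define

$$T_0=S+Q,\qquad (Sx)(\xi)=i\xi x(\xi),\qquad Qx=\frac{x}{\max\{1,\|x\|\}}.$$

The operator $S$ is skew and $Q$ is the projection onto the unit ball, so $T_0$ is monotone and $2$-Lipschitz. Taking the inner product with $x$ gives $\|T_0x\|\ge\min\{1,\|x\|\}$. Hence $T_0\in\mathcal L$, with $v=0$, $a=1$ and $\tau=1/2$.

For $\xi>0$ put

$$g_n(\xi)=\left(\frac{1+(1-\mu_n)^2r_n^2\xi^2}{1+r_n^2\xi^2}\right)^{1/2},\qquad h_n(\xi)=\frac{\mu_n\gamma_nr_n\xi}{(1+r_n^2\xi^2)^{1/2}}.$$

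Direct calculation, followed by the Cauchy–Schwarz inequality, gives

$$h_n^2=(\rho_n^2-1)(1-g_n^2),\qquad \|g_nw\|+\|h_nw\|\le\rho_n\|w\|\quad(w\in H_0).\tag{4.1}$$

The following lemma reduces the construction of orbits to an inequality between nonnegative functions. We write $u^+=\max\{u,0\}$.

**LEMMA 4.** *Suppose that nonnegative functions $u_n\in H_0$ and numbers $\eta_n\ge0$ satisfy*

$$\|(u_{n+1}-g_nu_n)^+\|+2r_n\le\|h_nu_n\|+\eta_n\qquad(n\ge N).\tag{4.2}$$

*Then $T_0$ has an orbit such that*

$$\|x_n\|\ge\|u_n\|-\Pi_n\sum_{j=N}^{n-1}\frac{\eta_j}{\Pi_{j+1}}\qquad(n\ge N).$$

*Proof.* Put $x_N=u_N$, and write $w_n=(u_n-|x_n|)^+$. By Lemma 2, it suffices to choose each $x_{n+1}$ in the ball (2.3) so that $\|w_{n+1}\|\le\rho_n\|w_n\|+\eta_n$.

Let $d'=x_n-(I+r_nS)^{-1}x_n$ and $c'=x_n-\mu_nd'$. Pointwise,

$$|c'|=g_n|x_n|,\qquad \mu_n\gamma_n|d'|=h_n|x_n|.$$

Since $z_n=(I+r_nS)^{-1}(x_n-r_nQz_n)$, we have $\|d_n-d'\|\le r_n$.

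Let $x'$ have modulus $\max\{|c'|,u_{n+1}\}$ and the same argument as $c'$, taking the argument to be $0$ where $c'=0$. From $|x_n|\ge u_n-w_n$ we get

$$\|x'-c'\|\le\|(u_{n+1}-g_nu_n)^+\|+\|g_nw_n\|,\qquad \mu_n\gamma_n\|d'\|\ge\|h_nu_n\|-\|h_nw_n\|.$$

As $\mu_n(1+\gamma_n)\le2$, it follows from (4.1) and (4.2) that

$$\|x'-(x_n-\mu_nd_n)\|-\mu_n\gamma_n\|d_n\|\le\rho_n\|w_n\|+\eta_n .$$

Take for $x_{n+1}$ the point of the ball (2.3) nearest to $x'$. Since $|x'|\ge u_{n+1}$, we obtain $\|w_{n+1}\|\le\|x'-x_{n+1}\|\le\rho_n\|w_n\|+\eta_n$. ∎

From now on, $\omega_n=\gamma_n/r_n$. Our first converse needs no regularity beyond monotonicity. The exponent in it is not optimized.

**THEOREM 5.** *Assume* (2.1), *with $\{r_n\}$ nondecreasing and $\{\gamma_n\}$ nonincreasing. If $\sum r_n\Pi_n^{-1/75}<\infty$, then $T_0$ has an orbit with $\|x_n\|\to\infty$.*

*Proof.* Choose $N$ so that, from $N$ on, both sequences are monotone and $\omega_n<1$. The hypothesis forces $\gamma_n>0$ for $n\ge N$. By (2.2),

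$$\sum_{j\ge n}r_j\Pi_j^{-1/75}\ge r_n\Pi_n^{-1/75}\sum_{j\ge0}e^{-j\gamma_n^2}\ge\frac{r_n}{\gamma_n^2}\,\Pi_n^{-1/75}.$$

Hence $(r_n/\gamma_n^2)^{3/2}=O(\Pi_n^{1/50})$.

Let $u_n$ equal $B_n$ on $I_n=(0,\omega_n/8)$ and $0$ elsewhere, where $B_N>0$ and $B_{n+1}=(1+\mu_n\gamma_n^2/64)B_n$. The intervals $I_n$ decrease. On $I_n$ we have $r_n\xi\le\gamma_n/8$, and so $1-g_n\le1-g_n^2\le\mu_n\gamma_n^2/32$. The mean of $r_n^2\xi^2$ over $I_n$ is $\gamma_n^2/192$. Therefore

$$\|(u_{n+1}-g_nu_n)^+\|\le\tfrac3{64}\mu_n\gamma_n^2\|u_n\|,\qquad\|h_nu_n\|\ge\tfrac1{16}\mu_n\gamma_n^2\|u_n\|.$$

Thus (4.2) holds with $\eta_n=0$ provided that

$$\mu_n\gamma_n^2\|u_n\|\ge128\,r_n.\tag{4.3}$$

Now $\|u_n\|\ge B_n(\gamma_n^2/(8r_n))^{1/2}$. Also, by (2.2),

$$\log(B_{n+1}/B_n)\ge\mu_n\gamma_n^2/65\ge(\log\rho_n)/50,$$

so $B_n\ge B_N(\Pi_n/\Pi_N)^{1/50}$. Consequently (4.3) holds for all $n\ge N$ if $B_N$ is large enough. Lemma 4 and (4.3) give an orbit with $\|x_n\|\ge\|u_n\|\to\infty$. ∎

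We can now say for which nondecreasing steps the boundedness hypothesis of [6, Theorem 4] is redundant.

**COROLLARY 6.** *Let $0\le\alpha_n\le k<1$, and let $\{r_n\}$ be nondecreasing with $r_n\to\infty$. The following are equivalent:*

(i) *the parameters are safe for every choice of tolerances $\gamma_n\to0$;*

(ii) *all orbits of $T_0$ are bounded for every choice of tolerances $\gamma_n\to0$;*

(iii) $\limsup r_n^{1/n}>1$.

*Proof.* If $\gamma_n\to0$, then $\log\Pi_n=o(n)$ by (2.2). So (iii) implies (1.5), and hence (i). Clearly (i) implies (ii).

Suppose that (iii) fails. Put $\gamma_0=1/4$ and

$$\gamma_n=\min\Big\{\frac14,\ \Big(\sup_{j\ge n}\frac{\log(j^2r_j)}{j}\Big)^{1/4}\Big\}\qquad(n\ge1).$$

This sequence is positive, nonincreasing and tends to $0$. For large $n$ we have $\log(n^2r_n)\le n\gamma_n^4$, while $\log\Pi_n\ge(1-k)n\gamma_n^2/5$. Thus $r_n\Pi_n^{-1/75}\le n^{-2}$ eventually, and (ii) fails by Theorem 5. ∎

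To reach the exact condition (1.5), we need an orbit that loses only a bounded factor against (2.5) over its whole length. We build it from functions on which multiplication by $g_n$ acts as a dilation.

Let $p=(\alpha,\varepsilon,\kappa)$ range over $\mathcal P=[0,k]\times[0,\bar\gamma^2]\times(0,\infty)$, and put

$$\mu=\frac{1-\alpha}{1-\varepsilon},\qquad b=(1-\mu)^2,\qquad\rho^2=1+\frac{\mu\varepsilon}{2-\mu},\qquad\beta=\frac{\log\rho^2}{\kappa\varepsilon}.$$

The function $\beta$ extends smoothly to $\varepsilon=0$ and is positive on $\mathcal P$. We have $b\rho^2<1$, since this is equivalent to $|1-\mu|\sqrt\varepsilon<2-\mu$. For $\varepsilon>0$ and $t>0$, define

$$\ell(s)=\log\frac{1+s}{1+bs},\qquad s_j=\varepsilon e^{-j\kappa\varepsilon}t,\qquad\Psi_p(t)=\sum_{j=1}^\infty\ell(s_j),\qquad F_p(t)=t^\beta e^{-\Psi_p(t)}.$$

Up to scaling, $F_p(t)/t$ is the integrand of Ramanujan's $q$-beta integral; see [1]. We do not need the value of that integral, only the identity

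$$F_p(e^{\kappa\varepsilon}t)=\rho^2\,\frac{1+b\varepsilon t}{1+\varepsilon t}\,F_p(t),\tag{4.4}$$

which follows by shifting the index $j$.

**LEMMA 7.** *Every $p_*\in\mathcal P$ has a neighborhood $U$ in $\mathcal P$, with constants $C,\nu>0$, such that the following holds for all $p,p'\in U$ with $\varepsilon,\varepsilon'>0$. The function $\phi_p=\big(F_p/\int_0^\infty F_p\,dt/t\big)^{1/2}$ is well defined, and*

$$\|\phi_p-\phi_{p'}\|_{L^2(dt/t)}\le C|p-p'|,\tag{4.5}$$

$$\int_L^\infty\min\{1,\varepsilon t\}\,\phi_p(t)^2\,\frac{dt}t\le C\varepsilon L^{-\nu}\qquad(L\ge1).\tag{4.6}$$

*Proof.* The function $\ell$ is increasing, $0\le\ell(s)\le s$, and $\sum_js_j\le t/\kappa$. Hence

$$t^\beta e^{-t/\kappa}\le F_p(t)\le t^\beta.\tag{4.7}$$

Fix $V>0$. At least $\log(t/V)/(\kappa\varepsilon)-1$ of the numbers $s_j$ are at least $\varepsilon V$. Therefore

$$\Psi_p(t)\ge\chi_V(p)\big(\log(t/V)-\kappa\varepsilon\big),\qquad\text{where }\chi_V(p)=\frac{\ell(\varepsilon V)}{\kappa\varepsilon}.$$

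The function $\chi_V$ extends continuously to $\varepsilon=0$, with value $(1-b)V/\kappa$. Let a star denote values at $p_*$. As $V\to\infty$, $\chi_V(p_*)$ tends to $\infty$ if $\varepsilon_*b_*=0$, and to $\log(1/b_*)/(\kappa_*\varepsilon_*)>\beta_*$ otherwise. So there are a convex neighborhood $U$ and $\nu\in(0,1)$ such that, uniformly on $U$,

$$F_p(t)\le\begin{cases}C\min\{t^\nu,t^{-5}\}&\text{if }\varepsilon_*b_*=0,\\ C\min\{t^\nu,t^{-\nu}\}&\text{if }\varepsilon_*b_*>0.\end{cases}\tag{4.8}$$

We take $U$ compact and, in the second case, so small that $\varepsilon$ and $b$ stay away from $0$. By (4.7) and (4.8), the normalizing integrals are bounded above and away from $0$, and (4.6) follows.

To prove (4.5), we differentiate $\Psi_p$ termwise as a function of $(b,\varepsilon,\kappa)$. Note that

$$\ell'(s)=\frac{1-b}{(1+s)(1+bs)},\qquad|\ell'(s)-(1-b)|\le2s,\qquad|\partial_b\ell(s)|=\frac s{1+bs}.$$

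Put $\lambda=\kappa\varepsilon$. Then $|\partial_b\Psi_p|\le t/\kappa$ and $|\partial_\kappa\Psi_p|\le t\varepsilon^2\sum_j je^{-j\lambda}\le t/\kappa^2$. Also,

$$\partial_\varepsilon\Psi_p=t\sum_{j\ge1}\ell'(s_j)(1-j\lambda)e^{-j\lambda}.$$

On $[0,\infty)$, the function $(1-x)e^{-x}$ has integral $0$ and total variation less than $2$. Comparing the sum with the integral gives $|\sum_{j\ge1}(1-j\lambda)e^{-j\lambda}|\le2$. Hence

$$|\partial_\varepsilon\Psi_p|\le2t+2\varepsilon t^2\sum_{j\ge1}(1+j\lambda)e^{-2j\lambda}\le2t+2t^2/\kappa.$$

Thus $|\nabla_p\log F_p(t)|\le C(|\log t|+t+t^2)$.

In the second case of (4.8) we need a better bound. There, both $s\ell'(s)$ and $|\partial_b\ell(s)|$ are at most $C\min\{s,1\}\le Cs^{\nu/4}$. The derivatives of $\log s_j$ are $O(j)$, and $\lambda$ stays away from $0$. So $|\nabla_p\log F_p(t)|\le C(|\log t|+t^{\nu/4})$.

In either case, (4.8) shows that $|\nabla_pF_p^{1/2}|$ is dominated on $U\cap\{\varepsilon>0\}$ by a single function in $L^2(dt/t)$. By the mean value theorem, $p\mapsto F_p^{1/2}$ is Lipschitz there. Since the norms of these functions stay away from $0$, (4.5) follows. ∎

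**THEOREM 8.** *Assume* (2.1), *with $\{r_n\}$ nondecreasing and $\{\gamma_n\}$ positive and nonincreasing. Put*

$$\kappa_n=\frac{2}{\gamma_n^2}\log\frac{r_{n+1}\gamma_n}{r_n\gamma_{n+1}},$$

*and suppose that each of $\{\alpha_n\}$ and $\{\kappa_n\}$ is monotone or of bounded variation. Then the parameters are safe if and only if $\sum r_n/\Pi_n=\infty$. If the series converges, then $T_0$ has an orbit with $\|x_n\|\to\infty$.*

*Proof.* Sufficiency is Theorem 3. Suppose that the series converges. Then $\Pi_n\to\infty$, so $\sigma_n=\sum_{j<n}\gamma_j^2\to\infty$. By definition,

$$\omega_{n+1}^2=e^{-\kappa_n\gamma_n^2}\omega_n^2,\tag{4.9}$$

and $\kappa_n$ has a limit $\kappa_*\in[0,\infty]$.

If $\kappa_*=\infty$, then $\omega_n\Pi_n$ is bounded, by (2.2) and (4.9). So $\gamma_n=O(r_n/\Pi_n)$ is summable, which contradicts $\sigma_n\to\infty$.

If $\kappa_*=0$, then $r_n/\gamma_n^2\le\omega_n^{-2}=e^{o(\sigma_n)}$ for large $n$. By (2.2), there is $c>0$ such that $r_n\Pi_n^{-1/75}\le\gamma_n^2e^{-c\sigma_n}$ eventually. The right side is summable, by comparison with $\int_0^\infty e^{-cs}ds$, so Theorem 5 applies.

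It remains to treat $0<\kappa_*<\infty$. The sequence $p_n=(\alpha_n,\gamma_n^2,\kappa_n)$ has bounded variation and converges to some $p_*\in\mathcal P$. We consider only indices so large that $\omega_n<1$ and $p_n$ lies in the neighborhood $U$ of Lemma 7. Define isometries $W_n:L^2(dt/t)\to L^2(0,\infty)$ and unit vectors $\psi_n$ by

$$(W_n\phi)(\xi)=(2/\xi)^{1/2}\phi(\xi^2/\omega_n^2),\qquad\psi_n=W_n\phi_{p_n}.$$

If $t=\xi^2/\omega_n^2$, then $r_n^2\xi^2=\gamma_n^2t$. Hence (4.4) and (4.9) give

$$W_{n+1}\phi_{p_n}=\rho_ng_n\psi_n.$$

With norms taken in $L^2(0,\infty)$, it follows that $\|g_n\psi_n\|=\rho_n^{-1}$, and then $\|h_n\psi_n\|=\rho_n-\rho_n^{-1}$ by (4.1). Using (4.5), we obtain

$$\begin{aligned}\|\rho_n\psi_{n+1}-g_n\psi_n\|&\le\rho_n\|\psi_{n+1}-W_{n+1}\phi_{p_n}\|+(\rho_n^2-1)\|g_n\psi_n\|\\&\le C|p_{n+1}-p_n|+\|h_n\psi_n\|.\end{aligned}\tag{4.10}$$

Next we pass to the interval $(0,1)$. We have $h_n^2\le2\gamma_n^2\min\{1,\gamma_n^2t\}$, and $\min\{1,\gamma_n^2t\}\ge\gamma_n^2$ for $t\ge1$. So (4.6), with $L=\omega_n^{-2}$, yields

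$$\|h_n\psi_n\|_{L^2(1,\infty)}\le C\gamma_n^2\omega_n^\nu,\qquad\|\psi_n\|_{L^2(1,\infty)}\le C\omega_n^\nu.$$

Let $u_n$ be the restriction of $\Pi_n\psi_n$ to $(0,1)$. Then $\|u_n\|/\Pi_n\to1$. By (4.10), inequality (4.2) holds with

$$\eta_n=2r_n+C\Pi_n\big(|p_{n+1}-p_n|+\gamma_n^2\omega_n^\nu\big).$$

Since $\kappa_*>0$, (4.9) gives $\gamma_n^2\omega_n^\nu=O(\omega_n^\nu-\omega_{n+1}^\nu)$. Hence $\sum\eta_n/\Pi_{n+1}<\infty$. Choose $N$ so that the sum over $n\ge N$ is at most $1/4$. Lemma 4 then gives an orbit with $\|x_n\|\ge\Pi_n/2$ for all large $n$. ∎

By Hardy's theorem [5], a real function built from the variable and constants by finitely many arithmetic operations, exponentials and logarithms is eventually monotone, provided it is defined for all large arguments. So Theorem 8 applies whenever (2.1) holds, $0<\gamma_n\to0$, and $\alpha_n$, $r_n$, $\gamma_n$ are given by such formulas. Here are two explicit cases of the theorem.

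**COROLLARY 9.** *Assume* (2.1), *with $\alpha_n=\alpha$ constant.*

(i) *If $r_n=n^p$ and $\gamma_n=c/\sqrt n$ for large $n$, where $p,c>0$, then the parameters are safe if and only if*
$$c^2\le2(p+1)\frac{1+\alpha}{1-\alpha}.$$

(ii) *If $r_n=q^n$ with $q>1$, and $\gamma_n=\gamma\in(0,1/2)$, then the parameters are safe if and only if*
$$q^2\ge\frac{(1+\alpha)(1-\gamma^2)}{1+\alpha-2\gamma^2}.$$

*Proof.* In (i), $\kappa_n=(2p+1)c^{-2}\,n\log(1+1/n)$ is monotone. Also $\log\rho_n=s/n+O(n^{-2})$ with $s=c^2(1-\alpha)/(2(1+\alpha))$. So $\Pi_n\asymp n^s$, and (1.5) means $s\le p+1$. In (ii), $\kappa_n$ and $\rho_n$ are constant, and the series is geometric. ∎

## 5. TWO FURTHER EXAMPLES

We first show that the hypothesis on $\{\kappa_n\}$ cannot be removed from Theorem 8. In particular, the exponent $1/75$ in Theorem 5 cannot be replaced by $1$.

**THEOREM 10.** *There are safe parameters with $\alpha_n$ and $\gamma_n>0$ constant, $\{r_n\}$ nondecreasing, and $\sum r_n/\Pi_n<\infty$.*

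*Proof.* Take $\gamma_n=\gamma=\tan(\pi/8)$ and $\alpha_n=\gamma^2$. Then $\mu_n=1$ and $\rho_n=\rho=1/\cos(\pi/8)$. Put $r_n=q^{16\lfloor n/16\rfloor}$ with $1<q<\rho$, so that the series converges. We claim that, for some such $q$, every orbit of every maximal monotone $T$ with $0\in T0$ satisfies

$$\|x_{32(j+1)}\|\le(q^2/\rho)^{32}\|x_{32j}\|\qquad(j\ge0).\tag{5.1}$$

This gives $\|x_n\|=o(r_n)$, and safety follows from (3.2) and (3.3).

Suppose that (5.1) fails for every $q$. Relabel a violating block as $x_0,\dots,x_{32}$, normalize it so that $\|x_0\|=1$, and divide its steps by the first one. The vectors $x_n,z_n$ are uniformly bounded and can be placed isometrically in $\mathbb R^{65}$. Let $q\to\rho$ along a subsequence. We obtain vectors such that $\|x_{32}\|\ge\rho^{32}$ and, for $0\le n,m<32$,

$$\|x_{n+1}-z_n\|\le\gamma\|d_n\|,\qquad\langle d_n,z_n\rangle\ge0,\qquad\Big\langle\frac{d_n}{r_n}-\frac{d_m}{r_m},z_n-z_m\Big\rangle\ge0 .$$

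Here $d_n=x_n-z_n$, and now $r_n=1$ for $n<16$ and $r_n=\rho^{16}$ for $n\ge16$. Equality must hold throughout

$$\|x_{n+1}\|\le\|z_n\|+\gamma\|d_n\|\le\rho\,(\|z_n\|^2+\|d_n\|^2)^{1/2}\le\rho\|x_n\|.$$

Thus $d_n\perp z_n$, $\|d_n\|=\gamma\|z_n\|$ and $x_{n+1}=\rho^2z_n$.

Put $e_n=x_n/\|x_n\|$ and $f_n=d_n/(r_n\|z_n\|)=(\rho e_n-e_{n+1})/r_n$. Consecutive vectors $e_n$ make the angle $\pi/8$, and the monotonicity inequalities become

$$\langle f_n,e_{m+1}\rangle+\langle f_m,e_{n+1}\rangle\le0.\tag{5.2}$$

If $r_n=r_{n+1}$, then (5.2) with $m=n+1$ gives $\langle e_n,e_{n+2}\rangle\le2\rho^{-2}-1=\cos(\pi/4)$. So $e_n,e_{n+1},e_{n+2}$ follow one another on a great circle. Hence $e_0,\dots,e_{16}$ run around a regular $16$-gon in a two-dimensional subspace $E$, and $e_{16},\dots,e_{32}$ do the same in a subspace $E'$.

It follows that $f_n=Ke_{n+1}$ for $n<16$ and $f_m=K'e_{m+1}$ for $m\ge16$. Here $K$ is $\gamma$ times a quarter turn of $E$, and $K'$ is $\gamma\rho^{-16}$ times a quarter turn of $E'$. Both polygons are symmetric about $0$, so (5.2) forces

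$$\langle Ke,e'\rangle+\langle e,K'e'\rangle=0\qquad(e\in E,\ e'\in E').$$

Applying this twice gives $\langle K^2e,e'\rangle=\langle e,K'^2e'\rangle$. For $e=e'=e_{16}$ we get $\gamma^2=\gamma^2\rho^{-32}$, a contradiction. ∎

Next we show that the boundedness hypothesis of [6, Theorem 4] is needed even in dimension two.

**THEOREM 11.** *Let $0\le\alpha_n\le k<1$, $r_n\to\infty$ and $r_{n+1}/r_n\to1$. Then there are a continuous $T\in\mathcal L$ on $\mathbb R^2$, tolerances $\gamma_n\to0$, and an orbit with $\|x_n\|\to\infty$.*

*Proof.* Put $\lambda_n=(4\sup_{j\ge n}|\log(r_{j+1}/r_j)|)^{1/3}$. Fix a small $\theta>0$, depending only on $k$, and choose $N$ with $\lambda_N\le\theta$. Define

$$\theta_N=\theta,\qquad\theta_{n+1}=\max\{\lambda_{n+1},\theta_ne^{-\theta_n^3/4}\}.$$

Then $\theta_n$ decreases to $0$, and both $|\log(r_{n+1}/r_n)|$ and $\log(\theta_n/\theta_{n+1})$ are at most $\theta_n^3/4$. In particular $\sum\theta_n^3=\infty$, so $s_n=\sum_{j=N}^{n-1}\theta_j^2\to\infty$.

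Let $A$ and $B$ be the positive continuous functions on $\mathbb R$ that are constant on $(-\infty,0]$, have affine logarithms on each $[s_n,s_{n+1}]$, and satisfy

$$A(s_n)=\theta_n^2/r_n,\qquad B(s_n)=\theta_n/r_n.$$

On $(s_n,s_{n+1})$ we have $|A'|/A\le3\theta_n/4\le1/2$ and $|B'|/B\le\theta_n/2\le\theta_{n+1}\le A/B$. Identify $\mathbb R^2$ with $\mathbb C$, and put

$$Tz=\big(A(\log|z|)+iB(\log|z|)\big)z,\qquad T0=0.$$

Off the circles $|z|=e^{s_n}$, the symmetric part of the derivative of $T$ in the polar frame is

$$\begin{pmatrix}A+A'&B'/2\\B'/2&A\end{pmatrix},$$

which is positive definite. Since $T$ is continuous and a segment meets these circles in finitely many points, $T$ is monotone. As $A(s)e^s$ increases, $|Tz|\ge A(0)\min\{1,|z|\}$. Hence $T\in\mathcal L$.

For $n\ge N$, take $z_n$ of modulus $e^{s_n}$ and put

$$x_n=z_n+r_nTz_n=(1+\theta_n^2+i\theta_n)z_n.$$

Choose the arguments successively so that $x_{n+1}$ is a positive multiple of $c_n=\alpha_nx_n+(1-\alpha_n)z_n$. Both $x_{n+1}$ and $c_n$ have modulus $(1+O(\theta_n^2))|z_n|$. So $y_n=z_n+(x_{n+1}-c_n)/(1-\alpha_n)$ satisfies (1.1), and

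$$|y_n-z_n|=O(\theta_n^2)|z_n|,\qquad|x_n-z_n|\ge\theta_n|z_n|,$$

with constants depending only on $k$. For small $\theta$, this gives (1.2) with $\gamma_n=O(\theta_n)$ and $\gamma_n\le1/4$. Lemma 2 supplies the first $N$ terms. ∎

## 6. APPLICATIONS TO MINIMIZATION PROBLEMS

For subdifferentials, nondecreasing steps need no growth condition beyond $r_n\to\infty$. The proof is the usual descent argument for the Moreau envelope.

**THEOREM 12.** *Assume* (2.1), *with $\{r_n\}$ nondecreasing. Let $f$ be proper, lower semicontinuous and convex, with $\partial f\in\mathcal L$. Then every orbit of $\partial f$ converges linearly to the minimizer of $f$.*

*Proof.* We may assume that $\min f=f(0)=0$. Put

$$E_n=f(z_n)+\frac{\|d_n\|^2}{2r_n}=\min_z\Big\{f(z)+\frac{\|x_n-z\|^2}{2r_n}\Big\}.$$

By (2.4), for large $n$,

$$E_{n+1}\le f(z_n)+\frac{\|x_{n+1}-z_n\|^2}{2r_{n+1}}\le E_n.$$

Hence $\|d_n\|^2=O(r_n)$, and $d_n/r_n\to0$. Now (1.3) gives $\|z_n\|\le a\|x_n\|/r_n$ for large $n$, and (3.2) applies. ∎

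The steps in [6] need not be monotone. In that generality the boundedness hypothesis cannot be dropped even for smooth convex functions. On real $\ell^2$, let $(Dx)(j)=2^{-j}x(j)$, let $Q$ again be the projection onto the unit ball, and put

$$f_0(x)=\tfrac12\langle Dx,x\rangle+\tfrac12\|x\|^2-\tfrac12\|x-Qx\|^2.$$

Then $\nabla f_0=D+Q$ is monotone and Lipschitz, and $\|\nabla f_0(x)\|\ge\min\{1,\|x\|\}$. So $f_0$ is convex and $\nabla f_0\in\mathcal L$.

**THEOREM 13.** *Let $0\le\alpha_n\le k<1$ and $M_n\to\infty$. There are steps $r_n\to\infty$ with $r_n\le M_n$ for large $n$, tolerances $\gamma_n\to0$, and an orbit of $\nabla f_0$ with $\|x_n\|\to\infty$.*

*Proof.* Write $d_n'=x_n-(I+r_nD)^{-1}x_n$. As in Lemma 4, $\|d_n-d_n'\|\le r_n$. We shall construct steps $r_n\to\infty$ and vectors $x_n,e_n$ with nonnegative coordinates such that

$$x_{n+1}=x_n-(1-\alpha_n)d_n'+e_n,\qquad\frac{\|e_n\|+r_n}{\|d_n'\|}\to0.\tag{6.1}$$

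Then $y_n=x_n-d_n'+e_n/(1-\alpha_n)$ satisfies (1.1), and $\|y_n-z_n\|/\|y_n-x_n\|\to0$. Also $\|x_n\|\ge\|d_n'\|\to\infty$. By Lemma 2, this suffices.

We use two observations. A step with $r_n=2^j$ has $\|d_n'\|\ge x_n(j)/2$. It also leaves each coordinate $i>j$ at no less than $(1+2^{j-i})^{-1}$ times its previous value, and the product of these factors over distinct $j<i$ exceeds $1/3$.

Choose nondecreasing integers $N_m\to\infty$ with $N_0=1$ and $N_m\le m$ for $m\ge1$. We proceed in cycles $m=1,2,\dots$. At the start of cycle $m$, coordinate $2N_{m-1}$ will be at least $8^m$; we choose $x_0$ accordingly. With $N=N_m$, the cycle is as follows.

1. Take one step with $r_n=2^{2N_{m-1}}$, so that $\|d_n'\|\ge8^m/2$. Let $e_n$ add $9\cdot8^mN^{-3/4}$ to each of the coordinates $N,\dots,2N-1$.

2. For $j=N,\dots,2N-1$, take a step with $r_n=2^j$. Before this step, coordinate $j$ is still at least $3\cdot8^mN^{-3/4}$, so $\|d_n'\|\ge8^mN^{-3/4}$. Let $e_n$ add $3\cdot8^{m+1}/N$ to coordinate $2N$.

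At the end, coordinate $2N$ is at least $8^{m+1}$, as the next cycle requires. Throughout cycle $m$,

$$2^{N_{m-1}}\le r_n\le4^{N_m},\qquad\frac{\|e_n\|}{\|d_n'\|}\le24N_m^{-1/4},\qquad\frac{r_n}{\|d_n'\|}\le2^{1-m}m^{3/4}.$$

This proves (6.1) and $r_n\to\infty$. Finally, cycle $m$ involves only indices $n\ge m-1$. Letting $N_m$ grow so slowly that $4^{N_m}\le\inf_{n\ge m-1}M_n$ for large $m$, we obtain $r_n\le M_n$ for large $n$. ∎
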